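\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\centerline{{\bf Removable and stable jumps of optimal plans with a parameter}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We ask whether a small perturbation of the cost can make exact optimal plans continuous in a parameter.
For Lipschitz costs $h+tv$ and marginals on the circle, the first of which has a bounded density, the critical smoothness of the perturbation is shown to be~$2$.
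If $r<2$, then an arbitrarily $C^r$-small perturbation makes the optimal plan unique for all real $t$ at once, hence continuous in~$t$.
For $r>2$ we give a family with Lebesgue marginals such that no $C^r$-small perturbation independent of $t$ admits a continuous selection of optimal plans.
A two-parameter family of trigonometric polynomials has the same property for some finite~$r$.
Both examples also withstand small smooth changes of the marginal densities.

\section{Introduction}

Given Borel probability measures $\mu$ and $\nu$ on compact metric spaces, let $\Pi(\mu,\nu)$ be the set of probability measures on the product with these projections. The Kantorovich problem with a continuous cost $h$ is to minimize $\int h\,d\sigma$ over $\Pi(\mu,\nu)$. Its solutions, the optimal plans, form a nonempty convex compact set $\Opt(h;\mu,\nu)$, see~\cite{V}.

Suppose that the data depend continuously on a parameter. Bogachev and Popova \cite{BP} proved that $\varepsilon$-optimal plans can be selected continuously, and that exact optimal plans are continuous if they are unique for every value of the parameter. They also gave one-parameter families of Lipschitz costs, with Lebesgue marginals on $[0,1]$, for which no continuous exact selection exists. Approximate Monge solutions were treated in~\cite{P}. For recent results on the stability and instability of plans for the quadratic and distance costs, see \cite{F} and~\cite{G}.

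A natural way to strengthen the selection theorem is to move the error from the plan to the cost: one asks for continuous plans that are exactly optimal for a nearby cost. We study how strong the meaning of ``nearby'' can be. For two-point marginals nothing can be done, since $\Pi(\mu,\nu)$ is a segment and the optimal plan jumps when a linear functional changes sign. For measures with densities one may hope to break a jump into many small ones.

The closest earlier results concern generic uniqueness. For fixed marginals, a single generic cost has one optimal plan, see Levin \cite{L} and, for smooth costs, McCann and Rifford~\cite{MR}. This does not exclude exceptional values of a parameter. For convex families of Lagrangians, Bernard and Contreras \cite{BC} showed by an abstract argument that after a generic perturbation the dimension of every set of minimizing measures is at most the number of parameters. Such a bound still allows a segment of minimizers, which is all that a jump needs. We shall see that the presence of these segments is decided by the smoothness of the perturbation.

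We prove the following for marginals on the circle.

1. Let $\mu$ have a bounded density, let $h$ and $v$ be Lipschitz, and let $1<r<2$. There are arbitrarily $C^r$-small functions $g$ such that $h+g+tv$ has a unique optimal plan for every real $t$ (Theorem~\ref{t-generic}). If $g$ may depend continuously on $t$, this extends to all continuous families of such costs and marginals with $t\in[0,1]$ (Corollary~\ref{c-path}).

2. The exponent $2$ cannot be increased in either statement. For an explicit Lipschitz family with Lebesgue marginals and every $r>2$, non-uniqueness survives all $C^r$-small perturbations continuous in~$t$. The absence of a continuous selection survives those which also vary slowly with $t$ (Theorem~\ref{t-lip}).

3. Stable jumps do not require singularities of the cost. For some finite $r$ they occur in a two-parameter family of trigonometric polynomials (Theorem~\ref{t-smooth}), and hence for the quadratic cost and measures on curves in $\R^4$ (Example~\ref{ex}).

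In our examples the optimal plans live on two graphs differing by an irrational rotation. Such supports were used for other purposes by Ambrosio and Pratelli \cite{AP}, see also~\cite{BLS}. The proof of Theorem~\ref{t-smooth} uses Moser's method of counterterms \cite{M} in the form given to it by Herman, see~\cite{Fe}. The idea of closing up recurrent orbits, used in the positive result, is familiar from ergodic optimization, see~\cite{C}.

\section{Notation and terminology}

Let $\T=\R/\mathbb{Z}$, with Lebesgue measure~$\lambda$. On $\T^2$ we use the sum of the distances in the factors. Costs may change sign, since adding a constant does not affect optimal plans. When the marginals are fixed, we write $\Pi$ and $\Opt(h)$. For a signed measure $\eta$ of total mass zero, $\|\eta\|_K$ is the supremum of $\int f\,d\eta$ over $1$-Lipschitz functions~$f$.

The norm of the H\"older space $C^r$ is denoted by $\|\cdot\|_r$. Let $E^r$ be the closure of $C^\infty(\T^2)$ in $C^r(\T^2)$. It contains $C^{r'}$ for all $r'>r$. A set is residual if it contains a countable intersection of dense open sets. We use four facts about plans.

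(P1) For each $\sigma\in\Pi(\mu,\nu)$ there is $\sigma'\in\Pi(\mu',\nu')$ with $\|\sigma-\sigma'\|_K\le\|\mu-\mu'\|_K+\|\nu-\nu'\|_K$, see \cite[Theorem~3.1]{BP}.

(P2) If continuous costs converge uniformly and marginals converge weakly, then every weak limit point of optimal plans is optimal for the limit problem, see \cite[Theorem~5.20]{V}.

(P3) For a Lipschitz cost $h$ there are Lipschitz functions $\varphi,\psi$ such that all optimal plans are concentrated on $\{h(x,y)=\varphi(x)+\psi(y)\}$, see \cite[Theorem~5.10]{V}.

(P4) If $\sigma\in\Opt(h)$ and $\sigma'\in\Opt(h')$, then $\int(h-h')\,d(\sigma-\sigma')\le0$. This is the sum of the two optimality inequalities.

For $1/2<s<1$ let $H$ be the real Sobolev space $H^{-s}(\T)$, with the norm
$$
\|m\|^2=\sum_{n\in\mathbb{Z}}(1+4\pi^2n^2)^{-s}|\widehat m(n)|^2 .
$$
It contains all signed measures, and weakly convergent sequences of measures converge in~$H$. For measures we have $\langle m,m'\rangle=\int\Lambda m\,dm'$, where $\Lambda$ is the Fourier multiplier $(1+4\pi^2n^2)^{-s}$. The $j$th Littlewood--Paley block of its kernel has $L^1$-norm $O(2^{-2sj})$. So for measures with bounded densities
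\begin{equation}\label{bessel}
\|\Lambda m\|_{r}\le C(r,s)\,\|dm/d\lambda\|_\infty,\qquad r<2s .
\end{equation}

Let $S$ be a set of diameter at most $a$ in a Euclidean space of dimension $d$, and let $\xi$ be a standard Gaussian vector in this space. If for every integer $k\ge1$ the set $S$ is covered by at most $e^{bk}$ sets of diameter at most $a/\sqrt{k}$, then
\begin{equation}\label{dudley}
\E\sup_{z\in S}\langle\xi,z\rangle\le C(b)\,a\,(1+\log d).
\end{equation}
Indeed, Dudley's inequality \cite{D} bounds the left side by $C\int_0^a\sqrt{\log N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the covering number of $S$. Here $\log N(\varepsilon)\le2ba^2/\varepsilon^2$ for $a/\sqrt d\le\varepsilon\le a$, and $\log N(\varepsilon)\le bd+d\log(3a/(\varepsilon\sqrt d))$ for smaller~$\varepsilon$.

Fix $\alpha=\sqrt2-1$ and set $\Delta\psi(x)=\psi(x+\alpha)-\psi(x-\alpha)$. Let $j\ge0$ be an integer and $a>1$. If $G\in C^{j+a}(\T)$ has zero mean, then the equation $\Delta\psi=G$ has a unique continuous solution with zero mean, and
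\begin{equation}\label{divisors}
\|\psi\|_j\le C(j,a)\,\|G\|_{j+a}.
\end{equation}
We recall the argument, which goes back to R\"ussmann~\cite{R}. Since $\alpha$ is a quadratic irrational, the points $2n\alpha$, $|n|\le N$, are $c/N$-separated in~$\T$. Hence $\sum_{0<|n|\le N}|\sin2\pi n\alpha|^{-2}\le CN^2$. Also $\sum_{|n|>N/2}|\widehat G(n)|^2\le CN^{-2(j+a)}\|G\|_{j+a}^2$. As $\widehat\psi(n)=\widehat G(n)/(2i\sin2\pi n\alpha)$, the Cauchy--Schwarz inequality gives
$\sum_{N/2<|n|\le N}|n|^j|\widehat\psi(n)|\le CN^{1-a}\|G\|_{j+a}$, which is summable over dyadic~$N$.

Finally, we need the Nash--Moser theorem \cite[Part~III, Theorem~1.1.1]{H}. Let $\Phi$ be a smooth tame map from an open set in a tame Fr\'echet space to a tame Fr\'echet space. If its derivative is bijective at every point and the inverses form a smooth tame family, then $\Phi$ is locally invertible with smooth tame inverses. By \cite[Part~II]{H}, spaces of smooth functions on compact manifolds, their finite products and their tame direct summands are tame. Differentiation, multiplication, division by a positive function, composition and inversion of diffeomorphisms are smooth tame operations, and so are their compositions.

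\section{Main results}

Our first statement says that the cost cannot grow quadratically in the norm of $H$ around a segment of optimal plans. The restriction $s<1$ is the source of the exponent~$2$. For a fixed $\chi\in C^\infty(\T^2)$ and a signed measure $\eta$ on $\T^2$, let $B\eta\in H$ be the projection of the measure $\chi\eta$ on the first factor.

\begin{proposition}\label{p-key}
Let $1/2<s<1$, let $\mu$ have a bounded density, and let $c,v$ be Lipschitz. Let $\sigma_0,\sigma_1\in\Opt(c)$ and $\bar\sigma=(\sigma_0+\sigma_1)/2$. Suppose that for some $\tau>0$
\begin{equation}\label{growth}
\tau\|B(\sigma-\bar\sigma)\|^2\le\int c\,d(\sigma-\bar\sigma)+\Bigl(\int v\,d(\sigma-\bar\sigma)\Bigr)^2\qquad\forall\,\sigma\in\Pi .
\end{equation}
Then $\int\chi\,d\sigma_0=\int\chi\,d\sigma_1$.
\end{proposition}

\begin{proof}
Set $\zeta=\sigma_1-\sigma_0$ and $m=B\zeta$, and suppose that $m(\T)\ne0$. The measure $m$ has a bounded density. Taking $\sigma=\sigma_1$ in (\ref{growth}), we see that $\int v\,d\zeta\ne0$. For a signed measure $\eta$ on $\T^2$ put
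$$
\theta(\eta)=\frac{\int v\,d\eta}{\int v\,d\zeta},\qquad Z\eta=B\eta-\theta(\eta)m .
$$
Below, the constants $C$ depend only on the objects in the statement.

{\it Step 1.} Let $|\eta|\le\sigma_0+\sigma_1$, let the second projection of $\eta$ be zero, and denote the first one by $D\eta$. We claim that
\begin{equation}\label{basic}
\|Z\eta\|^2\le C\|D\eta\|_K .
\end{equation}
Put $d=\|D\eta\|_K$, so that $d\le 1$. We have $|\theta(\eta)|\le C_0$ with $C_0$ independent of $\eta$. The measure
$\eta'=(\eta-\theta(\eta)\zeta)/(2+2C_0)$ satisfies $|\eta'|\le\bar\sigma$, so $\sigma'=\bar\sigma+\eta'$ is a probability measure. By (P1) there is $\sigma\in\Pi$ with $\|\sigma-\sigma'\|_K\le d$. We have $\int v\,d\eta'=0$, and (P3) gives $\int c\,d\eta'=\int\varphi\,d(D\eta')\le Cd$. Hence (\ref{growth}) yields $\|B(\sigma-\bar\sigma)\|^2\le Cd$.

The measure $w=B(\sigma-\sigma')$ has density bounded by $C$, because $\sigma'\le2\bar\sigma$. By (\ref{bessel}), $\Lambda w$ is $C$-Lipschitz, whence
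$$
\|w\|^2=\int\chi(x,y)\,\Lambda w(x)\,d(\sigma-\sigma')\le Cd .
$$
Since $Z\eta/(2+2C_0)=B(\sigma-\bar\sigma)-w$, the claim follows.

{\it Step 2.} For every integer $L\ge1$ there is an orthogonal projection $Q_L$ in $H$ of rank at most $CL$ such that
\begin{equation}\label{quadr}
\|Q_L(z-\theta m)\|\ge C^{-1}|\theta|L^{-s}
\end{equation}
for all $\theta\in\R$ and all signed measures $z$ supported by at most $2L$ points. This is the usual lower bound for quadrature formulas. Take $J=\lceil 8L\|dm/d\lambda\|_\infty/|m(\T)|\rceil$ and the partition of unity by the $J$ piecewise linear hat functions with nodes $i/J$. They define continuous functionals on~$H$. Let $Q_L$ project on the span of the vectors representing these functionals.

Let $w$ be the sum of those hat functions which vanish on the support of~$z$. At most $4L$ are omitted, so $|\int w\,dm|\ge|m(\T)|/2$, while $\int w\,dz=0$. Since $0\le w\le1$ and $|w'|\le J$, interpolation gives $\|w\|_{H^s}\le CL^s$. This proves~(\ref{quadr}).

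{\it Step 3.} Using alternately the conditional measures $\sigma_0(dy|x)$ and $\sigma_1(dx|y)$, construct a stationary sequence $(x_i,y_i)_{i\in\mathbb{Z}}$ such that $(x_i,y_i)$ has law $\sigma_0$ and $(x_{i+1},y_i)$ has law~$\sigma_1$. Let $P$ be the law of this sequence. Consider the random measures
$$
\gamma_p=\sum_{i=0}^{p-1}\bigl(\delta_{(x_{i+1},y_i)}-\delta_{(x_i,y_i)}\bigr).
$$
The projections of $\gamma_p$ are $\delta_{x_p}-\delta_{x_0}$ and zero, and $B\gamma_p$ is supported by at most $p+1$ points. By the ergodic theorem, $\theta(\gamma_p)/p$ converges almost surely to a shift-invariant variable $\bar\theta$ with $\E\bar\theta=1$.

For any event $A\subset\{x_p=x_0\}$, estimate (\ref{basic}) applies to $\eta=p^{-1}\E[I_A\gamma_p]$ and gives $\E[I_AZ\gamma_p]=0$. Hence almost surely on $\{x_p=x_0\}$ we have $Z\gamma_p=0$, and then $\theta(\gamma_p)=0$ by~(\ref{quadr}). So almost surely on $\{\bar\theta\ne0\}$ there is a last $p\ge0$ with $x_p=x_0$. By stationarity, the event that $\bar\theta\ne0$ and this last index is $0$ has positive probability. Thus we can fix $b>0$, $p_0$ and an event $\Omega_0$ of probability $\beta>0$ on which
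$$
x_p\ne x_0\quad\forall\,p\ge1,\qquad|\theta(\gamma_p)|\ge bp\quad\forall\,p\ge p_0 .
$$

Take any $j_0\ge3$ with $2^{j_0}\ge p_0$. Divide $\T$ into $N$ equal half-open arcs. Let $\ell$ be the least $p\ge1$ for which $x_p$ is in the same arc as~$x_0$. It is finite almost surely by the Poincar\'e recurrence theorem, and on $\Omega_0$ it tends to infinity with~$N$. Choose $N$ such that $P(\Omega_0\cap\{\ell\ge2^{j_0}\})\ge\beta/2$. Since $\sum_{j\ge3}j^{-2}<1/2$, there are $j\ge j_0$ and an arc $I$ such that, with $L=2^j$,
\begin{equation}\label{mass}
P(A)\ge\frac{\beta}{Nj^2},\qquad\hbox{where } A=\Omega_0\cap\{L\le\ell<2L\}\cap\{x_0\in I\}.
\end{equation}

{\it Step 4.} For a random variable $f$ with $|f|\le1$ put $\eta_f=\E[I_Af\gamma_\ell]$. For every Borel function $F\ge0$ on $\T^3$, stationarity gives
\begin{multline*}
\E\Bigl[I_{\{x_0\in I\}}\sum_{i=0}^{\ell-1}F(x_i,y_i,x_{i+1})\Bigr]\\
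=\sum_{i\ge0}\E\bigl[F(x_0,y_0,x_1);\ x_{-i}\in I,\ x_{-i+1},\ldots,x_0\notin I\bigr]\le\E F(x_0,y_0,x_1).
\end{multline*}
Hence $|\eta_f|\le\sigma_0+\sigma_1$. The second projection of $\eta_f$ is zero. The first projection $D\eta_f$ is concentrated on $I$, has total mass zero and satisfies $|D\eta_f|\le2\mu$. So its distribution function $F_f$ on $I$ is $C$-Lipschitz and vanishes at the endpoints. Applying (\ref{basic}) to $\eta_{(f-f')/2}$, we get
$$
\|Z\eta_f-Z\eta_{f'}\|^2\le C\int_I|F_f-F_{f'}|\,d\lambda\le\frac CN\sup_I|F_f-F_{f'}| .
$$
The functions $F_f$ are bounded by $C/N$. Round their values at $k+1$ equally spaced points of the closed arc to multiples of $1/(Nk)$. Each rounded value leaves at most $C$ possibilities for the next one. This divides the functions into at most $e^{Ck}$ classes of uniform diameter at most $C/(Nk)$.

Therefore (\ref{dudley}) applies to $S=\{Q_LZ\eta_f\colon|f|\le1\}$ with $a=C/N$ and $d\le CL$. For a standard Gaussian vector $\xi$ in the range of $Q_L$ we obtain
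$$
\E_\xi\sup_{z\in S}\langle\xi,z\rangle\le Cj/N .
$$
On the other hand, for fixed $\xi$ the supremum equals $\E[I_A|\langle\xi,Q_LZ\gamma_\ell\rangle|]$. So by Fubini's theorem, (\ref{quadr}) and (\ref{mass}),
$$
\E_\xi\sup_{z\in S}\langle\xi,z\rangle=\sqrt{2/\pi}\;\E\bigl[I_A\|Q_LZ\gamma_\ell\|\bigr]\ge\frac{L^{1-s}}{CNj^2}.
$$
Thus $2^{j(1-s)}\le Cj^3$, where $C$ does not depend on $j_0$, $j$ or~$N$. This is impossible if $j_0$ is large, since $j\ge j_0$ and $s<1$.
\end{proof}

\begin{theorem}\label{t-generic}
Let $\mu,\nu$ be probability measures on $\T$, where $\mu$ has a bounded density. Let $h,v$ be Lipschitz functions on $\T^2$ and let $1<r<2$. Then for all $g$ in a residual subset of $E^r$ the cost $h+g+tv$ has a unique optimal plan for every $t\in\R$, and this plan is weakly continuous in~$t$.
\end{theorem}

\begin{proof}
Fix $s$ with $r<2s<2$. For $z\in\R$ and $\delta>0$ let $\mathcal{A}_{z,\delta}$ consist of all $g\in E^r$ for which there are $t$ and $\sigma_0,\sigma_1\in\Opt(h+g+tv)$ with
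\begin{equation}\label{bad}
\int v\,d\sigma_0=z+t-\delta,\qquad\int v\,d\sigma_1=z+t+\delta .
\end{equation}
Such numbers $t$ are bounded, so $\mathcal{A}_{z,\delta}$ is closed by~(P2). We show that it has no interior points.

Let $g_0\in E^r$ and $\tau>0$. Define $B$ by means of a smooth function $\chi$ with $\|\chi-v\|_\infty<\delta$. As in the classical construction of exposed points from farthest points, take a minimizer $\sigma_*$ on $\Pi$ of the continuous functional
$$
\sigma\mapsto\int(h+g_0)\,d\sigma+\frac12\Bigl(\int v\,d\sigma-z\Bigr)^2-\tau\|B\sigma\|^2 .
$$
Set
$$
g(x,y)=g_0(x,y)-2\tau\chi(x,y)\,\Lambda B\sigma_*(x),\quad t_*=\int v\,d\sigma_*-z,\quad c=h+g+t_*v .
$$
The density of $B\sigma_*$ is bounded independently of $\tau$. So (\ref{bessel}) gives $g\in E^r$ and $\|g-g_0\|_r\le C\tau$. Expanding the functional at $\sigma_*$, we obtain
\begin{equation}\label{growth2}
\tau\|B(\sigma-\sigma_*)\|^2\le\int c\,d(\sigma-\sigma_*)+\frac12\Bigl(\int v\,d(\sigma-\sigma_*)\Bigr)^2\qquad\forall\,\sigma\in\Pi .
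\end{equation}
Replacing $\sigma$ by $\sigma_*+\varepsilon(\sigma-\sigma_*)$ and letting $\varepsilon\to0$, we see that $\sigma_*\in\Opt(c)$.

Suppose that $g\in\mathcal{A}_{z,\delta}$. Take $t,\sigma_0,\sigma_1$ as in (\ref{bad}) and put $\bar\sigma=(\sigma_0+\sigma_1)/2$. Then $\int v\,d(\bar\sigma-\sigma_*)=t-t_*$, and (P4) gives $(t-t_*)^2\le0$. So $t=t_*$, and the plans $\bar\sigma$ and $\sigma_*$ give equal integrals to $v$ and to~$c$. By (\ref{growth2}) we also have $B\bar\sigma=B\sigma_*$. Hence (\ref{growth2}) implies (\ref{growth}), and Proposition~\ref{p-key} gives $\int\chi\,d(\sigma_1-\sigma_0)=0$. This contradicts (\ref{bad}) and the choice of~$\chi$. Since $\tau$ was arbitrary, $\mathcal{A}_{z,\delta}$ is nowhere dense.

If $g$ avoids all $\mathcal{A}_{z,\delta}$ with rational $z,\delta$, then for every $t$ the integral of $v$ is constant on the convex set $\Opt(h+g+tv)$. The rest of the proof is a convexity argument in the spirit of~\cite{BC}. For smooth $w$ and $n\in\mathbb{N}$ let $\mathcal{B}_{w,n}$ consist of all $g\in E^r$ for which there are $t\in[-n,n]$ and $\sigma_0,\sigma_1\in\Opt(h+g+tv)$ with
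$$
\int v\,d\sigma_0=\int v\,d\sigma_1,\qquad\int w\,d(\sigma_1-\sigma_0)\ge1/n .
$$
This set is closed. To see that it is nowhere dense, fix $g$ and consider all $u\in\R$ with $g+uw\in\mathcal{B}_{w,n}$. To each of them assign $t,\sigma_0,\sigma_1$ as above, the number $a=\int v\,d\sigma_0$, and a rational $p$ such that both numbers $p\pm1/(4n)$ lie between $\int w\,d\sigma_0$ and $\int w\,d\sigma_1$.

Let $u>u'$ have the same~$p$. Apply (P4) to the plans on the corresponding segments whose integrals of $w$ are $p+1/(4n)$ and $p-1/(4n)$, respectively. This gives
$$
\frac{u-u'}{2n}\le-(t-t')(a-a')\le\frac14\bigl((t-a)-(t'-a')\bigr)^2 .
$$
The numbers $t-a$ lie in a bounded interval. Dividing it into $k$ equal parts, we cover all $u$ with a given $p$ by $k$ sets of diameter $O(k^{-2})$. So the numbers $u$ form a null set, and $\mathcal{B}_{w,n}$ is nowhere dense.

Let $w$ run over a countable family of smooth functions dense in $C(\T^2)$. For $g$ outside all the sets considered, the optimal plan is unique for every~$t$. Its continuity follows from~(P2).
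\end{proof}

\begin{corollary}\label{c-path}
Let probability measures $\mu_t,\nu_t$ on $\T$ be weakly continuous in $t\in[0,1]$, and let $h_t(x,y)$ be jointly continuous. Suppose that each $\mu_t$ has a bounded density and each $h_t$ is Lipschitz. If $1<r<2$, then for all $g$ in a residual subset of $C([0,1],E^r)$ the set $\Opt(h_t+g_t;\mu_t,\nu_t)$ consists of one plan for every $t$, and this plan is continuous in~$t$.
\end{corollary}

\begin{proof}
Let $O_\delta$ be the set of pairs $(t,a)\in[0,1]\times E^r$ for which $\Opt(h_t+a;\mu_t,\nu_t)$ has diameter less than $\delta$ in the norm $\|\cdot\|_K$. It is open by (P2). So the paths with graphs in $O_\delta$ form an open set, and it suffices to prove that this set is dense. Since a given path can be absorbed in $h_t$, we only need one such path of norm less than a given~$\varepsilon$.

The theorem with $v=0$ and compactness give $0=t_0<\cdots<t_n=1$ and functions $a_i$ with $\|a_i\|_r<\varepsilon$ such that $[t_{i-1},t_i]\times\{a_i\}\subset O_\delta$. These properties persist if the same small $b\in E^r$ is added to all~$a_i$. Apply the theorem to the marginals $\mu_{t_i},\nu_{t_i}$, the cost $h_{t_i}+a_i$ and $v=a_{i+1}-a_i$, for $0<i<n$, and take $b$ in all the resulting residual sets. After this shift the segments $\{t_i\}\times[a_i,a_{i+1}]$ also lie in~$O_\delta$. We obtain a compact staircase in $O_\delta$. Tilting its vertical segments slightly gives the required graph.
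\end{proof}

\begin{remark}
\rm
Arbitrarily $C^r$-small perturbations with these properties also exist for marginals on $[0,1]$. It suffices to identify the interval with an arc and to extend the costs by a Lipschitz retraction. In particular, the jump in the family with two diagonals in \cite[Example~3.8]{BP} is removable for $t\in[-1,1]$.
\end{remark}

We turn to jumps that cannot be removed. Set
$$
\Gamma^\pm=\{(x,x\pm\alpha)\colon x\in\T\},\qquad\Gamma=\Gamma^+\cup\Gamma^-,\qquad\varrho(x,y)=\dist(y-x,\{\alpha,-\alpha\}),
$$
$$
v_1(x,y)=\cos2\pi(y-x),\qquad v_2(x,y)=\frac{\sin2\pi(y-x)}{\sin2\pi\alpha}.
$$
Thus $v_2=\pm1$ on~$\Gamma^\pm$.

An {\it $(r,\kappa)$-perturbation} of a family of costs $h_t$ is a family of problems with costs $h_t+g_t$ and probability marginals $p_t\lambda$, $q_t\lambda$, where $g_t,p_t,q_t$ are continuous in $t$ in the uniform norm and
$$
\|g_t\|_r+\|p_t-1\|_{r-1}+\|q_t-1\|_{r-1}\le\kappa\qquad\forall\,t .
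$$
We call it {\it slow} if, in addition,
$$
\|g_t-g_{t'}\|_\infty+\|p_t-p_{t'}\|_\infty+\|q_t-q_{t'}\|_\infty\le\kappa|t-t'| .
$$
Perturbations independent of $t$ are slow. The condition prevents $g_t$ from halting the motion of the cost while the plan crosses a segment of minimizers. We say that there is a {\it tie} at $t$ if the integral of $v_2$ takes both values $1/2$ and $-1/2$ on the optimal plans of the perturbed problem.

\begin{theorem}\label{t-lip}
Let $h_t=\varrho+tv_2$, $t\in[-1,1]$. For every $r>2$ there is $\kappa>0$ such that each $(r,\kappa)$-perturbation has a tie at some $t_*\in(-1,1)$. If the perturbation is slow, then no selection of its optimal plans is continuous at~$t_*$.
\end{theorem}

\begin{proof}
We first construct plans on~$\Gamma$. Let $a>1$, let $p,q$ be probability densities sufficiently close to $1$ in $C^a$, and let $b\in[1/8,7/8]$. By (\ref{divisors}), the equation
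\begin{equation}\label{density}
\Delta f(y)=p(y+\alpha)-q(y)
\end{equation}
has a solution with mean $b$ that is uniformly close to~$b$. In particular, $0\le f\le p$. Place the measure $f(x)\,dx$ on $\Gamma^+$ and the measure $(p-f)(x)\,dx$ on~$\Gamma^-$. The second projection of their sum has density $f(y-\alpha)+(p-f)(y+\alpha)=q(y)$. So this sum belongs to $\Pi(p\lambda,q\lambda)$, and its integral of $v_2$ is $2b-1$.

Now put $w_t=tv_2+g_t$ and $G_t(x)=w_t(x,x+\alpha)-w_t(x,x-\alpha)$. The mean of $G_t$ is continuous in $t$ and differs from $2t$ by at most~$2\kappa$. Hence it vanishes at some $t_*$ with $|t_*|\le\kappa$. Since $r>2$, estimate (\ref{divisors}) gives $\psi$ with $\Delta\psi=G_{t_*}$ and $\|\psi\|_1\le C\kappa$. Set $\varphi(x)=w_{t_*}(x,x+\alpha)-\psi(x+\alpha)$.

The function $w_{t_*}(x,y)-\varphi(x)-\psi(y)$ vanishes on $\Gamma$ and is $C\kappa$-Lipschitz in~$y$. So its absolute value is at most~$C\kappa\varrho$. For small $\kappa$ we conclude that
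$$
h_{t_*}(x,y)+g_{t_*}(x,y)\ge\varphi(x)+\psi(y),
$$
with equality on~$\Gamma$. Thus all plans concentrated on $\Gamma$ are optimal. The construction above, with $a=r-1$ and $b=1/4,\,3/4$, gives a tie.

Suppose that the perturbation is slow. Let $M\ge1$ bound the Lipschitz constants of all costs $h_t+g_t$ for $\kappa\le1$, and let $K(t)$ be the optimal value. If $\sigma$ and $\sigma'$ are optimal at $t$ and $t'$, then (P1) gives
\begin{align*}
K(t)&\le K(t')+(t-t')\int v_2\,d\sigma'+M\kappa|t-t'|,\\
K(t')&\le K(t)+(t'-t)\int v_2\,d\sigma+M\kappa|t-t'| .
\end{align*}
Adding, we get $\int v_2\,d\sigma\le\int v_2\,d\sigma'+2M\kappa$ for $t>t'$. Let $\kappa\le1/(8M)$. Comparison with the two plans of the tie shows that every optimal plan has $\int v_2\,d\sigma\le-1/4$ if $t>t_*$, and $\int v_2\,d\sigma\ge1/4$ if $t<t_*$.
\end{proof}

Thus Theorem~\ref{t-generic} and Corollary~\ref{c-path} fail for every $r>2$. In this example the corner of $\varrho$ keeps the plans on~$\Gamma$. For a smooth cost the two curves move under perturbation, and we use a second parameter to preserve the rotation number of the map that relates them.

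\begin{theorem}\label{t-smooth}
Let $T\subset\R^2$ be a closed disc centered at the origin and
$$
h_t=(v_1-\cos2\pi\alpha)^2+t_1v_1+t_2v_2,\qquad t\in T .
$$
There are an integer $r$ and $\kappa>0$ such that each $(r,\kappa)$-perturbation has a tie at some interior point $t_*$ of~$T$. If the perturbation is slow, then no selection of its optimal plans is continuous at~$t_*$.
\end{theorem}

\begin{proof}
Let $\mathcal{N}$ be the space of $k\in C^\infty(\T^2)$ with $k=k_y=0$ on~$\Gamma$, where subscripts denote partial derivatives. It is a tame direct summand of $C^\infty(\T^2)$: a projection is obtained by subtracting the first-order Taylor polynomials in $y$ along $\Gamma^\pm$, multiplied by cutoff functions. For $k\in\mathcal{N}$, differentiation along $\Gamma$ gives $k_x=0$ and $k_{xy}=-k_{yy}$ on~$\Gamma$. Put $A^\pm(x)=k_{yy}(x,x\pm\alpha)$. We have $h_0\in\mathcal{N}$, and for $k=h_0$ both functions $A^\pm$ equal the constant $A=8\pi^2\sin^22\pi\alpha$.

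Consider the smooth tame map with values in $C^\infty(\T^2)$ given by
$$
\Phi(U,V,\varphi,\psi,k,u)=k(U(x),V(y))+\varphi(x)+\psi(y)+u_1v_1+u_2v_2 .
$$
Here $U-{\rm id}$ and $V-{\rm id}$ are small elements of $C^\infty(\T)$, $\varphi,\psi\in C^\infty(\T)$, $k\in\mathcal{N}$ and $u\in\R^2$. We impose the normalization $V(0)=0$, $\psi(0)=0$. We show that the Nash--Moser theorem applies near $z_0=({\rm id},{\rm id},0,0,h_0,0)$.

Let us solve the linearized equation with right side $w$ at a point near~$z_0$. Let $\dot k,\dot u$ be the variations of $k,u$. Denote by $\xi,f$ the variations of $U,\varphi$ composed with $U^{-1}$, and by $\eta,l$ those of $V,\psi$ composed with~$V^{-1}$. The normalization reads $\eta(0)=l(0)=0$. After composition with $U^{-1}\times V^{-1}$ the equation becomes
$$
\dot k+k_x\,\xi(x)+k_y\,\eta(y)+f(x)+l(y)=W,
$$
where $W=(w-\dot u_1v_1-\dot u_2v_2)\circ(U^{-1}\times V^{-1})$. It determines $\dot k$ from the other unknowns, and $\dot k\in\mathcal{N}$ precisely when, for both signs,
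\begin{align}
f(x)+l(x\pm\alpha)&=W(x,x\pm\alpha),\label{lin1}\\
\eta(x\pm\alpha)-\xi(x)&=\frac{W_y(x,x\pm\alpha)-l'(x\pm\alpha)}{A^\pm(x)} .\label{lin2}
\end{align}
Subtracting the equations with the lower sign from those with the upper sign, we get $\Delta l=R_1W$ and $\Delta\eta=R_2W$, where
\begin{align*}
R_1W(x)&=W(x,x+\alpha)-W(x,x-\alpha),\\
R_2W(x)&=\sum_\pm\pm\,\frac{W_y(x,x\pm\alpha)-l_W'(x\pm\alpha)}{A^\pm(x)},
\end{align*}
and $l_W$ is defined by $\Delta l_W=R_1W-\int R_1W\,d\lambda$, $l_W(0)=0$. By (\ref{divisors}), the system (\ref{lin1})--(\ref{lin2}) is solvable exactly when
$$
\int R_1W\,d\lambda=\int R_2W\,d\lambda=0,
$$
and then its normalized solution is unique. These are two linear equations for~$\dot u$. At $z_0$ we have
$$
R_1v_1=0,\quad R_2v_1=-\frac{4\pi\sin2\pi\alpha}{A},\qquad R_1v_2=2,\quad R_2v_2=0 .
$$
So the matrix of these equations is invertible at $z_0$ and, by continuity, near~$z_0$. Hence the derivative of $\Phi$ is bijective near~$z_0$. Its inverse is built from the operations listed in Section~2, integration, inversion of a $2\times2$ matrix, and the fixed operator $\Delta^{-1}$, which is tame by~(\ref{divisors}). So the inverses form a smooth tame family.

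Therefore $\Phi$ maps a neighborhood $\mathcal{V}$ of $z_0$ homeomorphically onto a neighborhood $\mathcal{W}$ of $h_0$ in $C^\infty(\T^2)$. We take $\mathcal{V}$ open and so small that $k\ge0$ on it. This is possible because $h_0\ge c\varrho^2$ with $c>0$, and $|k-h_0|\le\|k-h_0\|_2\,\varrho^2$ for $k\in\mathcal{N}$. We also require $U,V$ to be as $C^3$-close to the identity as is needed below. Let $u(\cdot)$ be the last component of the inverse map.

Choose $\varepsilon>0$ less than the radius of $T$ such that $({\rm id},{\rm id},0,0,h_0,t)\in\mathcal{V}$ for $|t|\le\varepsilon$. For such $t$ we have $u(h_t)=t$. By compactness and the definition of the $C^\infty$-topology, there are $r\ge3$ and $\kappa>0$ such that
$$
h_t+g\in\mathcal{W},\quad|u(h_t+g)-t|<\varepsilon\qquad\hbox{if }|t|\le\varepsilon,\ g\in C^\infty,\ \|g\|_r\le\kappa .
$$

Consider an $(r,\kappa)$-perturbation, and suppose first that $t\mapsto g_t$ is continuous with values in~$C^\infty$. Brouwer's theorem for the map $t\mapsto t-u(h_t+g_t)$ gives $t_*$ with $|t_*|\le\varepsilon$ and $u(h_{t_*}+g_{t_*})=0$. This means that
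$$
h_{t_*}(x,y)+g_{t_*}(x,y)=k(U(x),V(y))+\varphi(x)+\psi(y),\qquad k\ge0,\quad k|_\Gamma=0 .
$$
So every plan whose image under $U\times V$ is concentrated on $\Gamma$ is optimal. If $\mathcal{V}$ and $\kappa$ are small, the images of the marginals under $U$ and $V$ have densities $C^2$-close to~$1$. Then (\ref{density}) provides couplings of these images on $\Gamma$ whose integrals of $v_2$ are $\pm3/4$. Their images under $U^{-1}\times V^{-1}$ are optimal plans whose integrals of $v_2$ are within $1/4$ of~$\pm3/4$. By convexity there is a tie at~$t_*$.

For a general $(r,\kappa)$-perturbation, mollify $g_t$ in $(x,y)$. This keeps the bound and makes $g_t$ continuous with values in~$C^\infty$. Passing to a subsequence of the points $t_*$ and of the corresponding pairs of plans, we obtain a tie in the limit by~(P2).

For a slow perturbation, the last paragraph of the proof of Theorem~\ref{t-lip} applies, after decreasing $\kappa$, to the line through $t_*$ parallel to the $t_2$-axis.
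\end{proof}

\begin{example}\label{ex}
{\rm
Stable jumps also occur when the cost is the squared Euclidean distance and only the marginals move. In $\mathbb{C}^2=\R^4$ consider the curves
$$
X(x)=(e^{2\pi ix},e^{4\pi ix}),\qquad Y_t(y)=(\omega_te^{2\pi iy},-e^{4\pi iy}),
$$
where $\omega_t=4\cos2\pi\alpha-2t_1+2it_2/\sin2\pi\alpha$. Let $T$ be a disc centered at the origin on which $\omega_t\ne0$, so that the curves are embedded. A direct computation shows that $|X(x)-Y_t(y)|^2-4h_t(x,y)$ does not depend on $(x,y)$, where $h_t$ is the family of Theorem~\ref{t-smooth}.

Add to $X$ and $Y_t$ any sufficiently $C^r$-small maps independent of $t$. Take as marginals the images of fixed probability densities $C^{r-1}$-close to~$1$. The curves remain embedded, and the resulting problem is, up to a factor and additive constants, a slow $(r,\kappa)$-perturbation of~$h_t$. Hence its optimal plans have no selection continuous on~$T$.
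}\end{example}

\begin{remark}
\rm
For the slow perturbations in Theorems \ref{t-lip} and~\ref{t-smooth}, the continuous $\varepsilon$-optimal selections of \cite[Theorem~3.7]{BP} cannot be equicontinuous as $\varepsilon\to0$. Otherwise the Arzel\`a--Ascoli theorem would give a continuous exact selection.

Several questions are not settled here. We do not know whether Theorem~\ref{t-generic} holds for $r=2$ or for several parameters, and we have not determined the least $r$ in Theorem~\ref{t-smooth}. We also do not know whether a one-parameter family of smooth costs with Lebesgue marginals can have a stable jump.
\end{remark}

\end{document}
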